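\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb,amsfonts,amsthm,enumitem}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Bounded Message Size in Capacity-Achieving PIR Under Arbitrary Collusion Patterns Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private information retrieval (PIR) under a collusion pattern $\mc P$, a client downloads one of $K$ messages from $N$ replicated servers, and no colluding set in $\mc P$ may learn which one. The capacity of every pattern is given by a linear program. Much less is known about how long the messages must be to attain it. When the rate is defined by the expected download, $N-1$ bits suffice without collusion, whatever the value of $K$, whereas the known scheme for general patterns uses messages exponentially long in $K$. Dornadula, Pant, Kurri, and Krishnan (2026) gave a combinatorial lower bound that does not depend on $K$, and found patterns for which it is tight.

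We prove that no algorithm can decide, given $\mc P$, whether capacity can be attained exactly, with zero error, by messages whose size is bounded independently of $K$. This holds for binary linear schemes, for arbitrary nonlinear schemes, and for every class in between, even among patterns that have the capacity of three non-colluding servers. When the optimal message size is bounded, the bound can exceed any computable function of $N$. We also construct a pattern whose optimal message size tends to infinity but is $O(K\log K)$, and a pattern for which ternary messages of constant length suffice while binary ones do not. These results follow from a new capacity-achieving scheme and a converse that together tie short messages to representations of matroid-like configurations.
\end{abstract}

\section{Introduction}
Consider $N$ servers that each store the same $K$ messages, and a family $\mc P=\{\mc T_1,\dots,\mc T_M\}$ of sets of servers that may pool the queries they receive. A private information retrieval (PIR) scheme lets a client recover one message while hiding its index from every set in $\mc P$. The \emph{rate} of a scheme is the message size divided by the expected download, and the best possible rate is the \emph{capacity}. Sun and Jafar determined the capacity without collusion~\cite{SunJ17} and when any $T$ servers collude~\cite{SunJ18}. Yao, Liu, and Kang~\cite{YaoLK21} then showed that the capacity of an arbitrary pattern depends only on $K$ and on the value $S^*$ of a packing linear program.

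The schemes in these papers cut each message into a number of symbols that is exponential in $K$, so they cannot be run on a large library. If the download is not allowed to vary with the queries, this cost is known to be necessary, both without collusion~\cite{SunJ17b} and for linear schemes under $T$-collusion~\cite{ZhangX19}. Tian, Sun, and Chen~\cite{TianSC19} discovered that it disappears in the absence of collusion once the download may vary. Their scheme (the \emph{TSC scheme}) achieves capacity with $(N-1)$-bit messages for every $K$.

Dornadula, Pant, Kurri, and Krishnan~\cite{DornadulaPKP26} took up the same question for arbitrary patterns. For uniformly decomposable schemes, they bounded the message size from below by the hitting number of a family of sets derived from $\mc P$. For cyclically contiguous patterns satisfying a divisibility condition, they matched the bound by running the TSC scheme on $S^*$ servers of which no two collude. Their work raises two questions. Which patterns admit capacity-achieving schemes whose message size does not grow with $K$? Is there a combinatorial parameter of $\mc P$ that determines this size, as $S^*$ determines the capacity?

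We show that the first question has no algorithmic answer, and that no computable parameter answers the second. We work in the model of~\cite{TianSC19,DornadulaPKP26}: one round, zero error, perfect privacy, and rate exactly equal to capacity. Our converse results do not assume linearity or decomposability. The contributions are the following.
\begin{itemize}[leftmargin=*]
\item To any finite list $\mc S$ of independence and dependence constraints, such as a matroid, we attach a pattern $\mc P(\mc S)$ with $S^*=3$. A linear solution of $\mc S$ yields capacity-achieving schemes with message size independent of $K$ (Theorem~\ref{thm:ach}). Conversely, any capacity-achieving scheme whose messages are short enough compared with $K$ yields a solution of $\mc S$ by random variables (Theorem~\ref{thm:conv}).
\item We deduce that it is undecidable whether the optimal message size of a pattern is bounded in $K$ (Theorem~\ref{thm:undec}), and that no computable function of $N$ bounds it on the patterns where it is bounded (Corollary~\ref{cor:uncomp}).
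\item We show that constant and exponential growth are not the only possibilities. One explicit pattern has optimal message size $\Omega(\log\log K)$ and $O(K\log K)$ (Theorem~\ref{thm:inter}). For another, boundedness depends on the message alphabet (Corollary~\ref{cor:alphabet}).
\end{itemize}

Encoding matroids in coding problems is a familiar idea in network coding~\cite{DoughertyFZ07}, and the word problem for finite groups underlies the undecidability results of K\"uhne and Yashfe~\cite{KuhneY22} and Li~\cite{Li23}. Our passage from groups to constraints is a simplified form of the one in~\cite{KuhneY22}. The new step is the passage from constraints to collusion patterns. In contrast to those problems, ours always has a linear solution of optimal rate, by~\cite{YaoLK21}. The constraints take effect only when the message size is held fixed and $K$ grows.

\section{System Model and Preliminaries}
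\textit{Notation.} We write $[K]=\{1,\dots,K\}$, $X_{\mc U}=(X_i:i\in\mc U)$, $J^c=[K]\setminus J$, and $W_{-j}=W_{\{j\}^c}$. Braces around singletons are often omitted. Logarithms are to base $2$, and all fields are finite.

The messages $W=(W_1,\dots,W_K)$, $K\ge3$, are independent and uniform on $\mc X^L$. We put $w=|\mc X|^L\geq 2$ and call $\lambda=\log w$ the \emph{message size}. Every server belongs to some member of $\mc P$. A scheme operates as follows.
\begin{itemize}[leftmargin=*]
\item \textit{Queries:} To retrieve $W_k$, the client draws a tuple of queries $q=(q_n)_n$ from a discrete distribution $\PP_k$, independently of $W$. We write $\EE_k$ for the expectation under $\PP_k$.
\item \textit{Answers:} Server $n$ returns $A_n=\varphi_n(q_n,W)\in\mc Y^{\ell_n(q_n)}$, where $\mc Y$ is a finite alphabet and $\varphi_n,\ell_n$ are arbitrary functions. We write $A$ for the tuple of all answers.
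\item \textit{Requirements:} Whenever $\PP_k(q)>0$, the message $W_k$ is a function of $A$. For each $\mc T\in\mc P$, the law of $q_{\mc T}$ under $\PP_k$ does not depend on $k$.
\end{itemize}
The rate is $\lambda/D$, where $D=\log|\mc Y|\cdot\EE_k\sum_n\ell_n(q_n)$. A scheme is \emph{linear} over $\FF$ if $\mc X=\mc Y=\FF$ and the answers are linear in $W$. Linear schemes are uniformly decomposable in the sense of~\cite{TianSC19,DornadulaPKP26}.

\begin{proposition}[\cite{YaoLK21}]\label{prop:cap}
Let $S^*$ be the maximum of $\sum_n y_n$ over all $y\ge0$ with $\sum_{n\in\mc T}y_n\le1$ for every $\mc T\in\mc P$. The largest rate of a scheme under $\mc P$ is attained, and equals
\begin{align}
C_{\mc P}=\Big(1+\frac1{S^*}+\dots+\frac1{(S^*)^{K-1}}\Big)^{-1}.
\end{align}
\end{proposition}
We denote by $\lambda_K^*(\mc P)$ the least message size of a scheme of rate $C_{\mc P}$, over all alphabets. The constraints that we encode have the following form.

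\begin{definition}
A \emph{circuit system} is a triple $\mc S=(E,\mc I,\mc C)$. Here $E$ is a nonempty finite set, $\mc I$ is a family of subsets of $E$ that contains all singletons and is closed under taking subsets, and $\mc C$ is a family of subsets of $E$ outside $\mc I$ whose proper subsets all lie in $\mc I$.

A \emph{realization of order $d\ge2$} is a family of random variables $(X_x)_{x\in E}$, each uniform on $d$ values, such that the variables in each $I\in\mc I$ are independent, and $X_x$ is a function of $X_{C\setminus x}$ whenever $x\in C\in\mc C$.

A \emph{linear realization over $\FF$ of dimension $c\ge1$ and defect $\Delta\ge0$} is a family of linear maps $\psi_x:\FF^r\to\FF^c$, $x\in E$, such that the joint map $\psi_I$ has rank $c|I|$ for each $I\in\mc I$, and $\psi_C$ has rank at most $c(|C|-1)+\Delta$ for each $C\in\mc C$.
\end{definition}

A loopless matroid, with its independent sets and circuits, is a circuit system, and its realizations are the partition representations of~\cite{Matus99}. A linear realization remains one over any extension field. After factoring out the common kernel, we may assume $r\le c|E|$.

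The source of undecidability is the following theorem of Slobodskoi; see also \cite[Section~2]{KuhneY22}.
\begin{proposition}[\cite{Slobodskoi81}]\label{prop:slob}
No algorithm decides, given a finite presentation of a group $G$ and a word $g$ in its generators, whether some homomorphism from $G$ to a finite group sends $g$ to an element other than the identity.
\end{proposition}

\section{Collusion Patterns That Encode Circuit Systems}
In this section, we define the pattern $\mc P(\mc S)$ and state the two theorems that connect its schemes with the realizations of $\mc S$.

We first pass to the \emph{double} of $\mc S$. Its ground set is $E\times\{1,2\}$, and its circuits are the sets $C\times\{1,2\}$, $C\in\mc C$. A set $U$ is independent in the double if $\{x:(x,1),(x,2)\in U\}\in\mc I$. A linear realization of $\mc S$ gives one of the double with the same dimension and defect: introduce new coordinates $\zeta_x\in\FF^c$, and assign $\zeta_x$ to $(x,1)$ and $\psi_x-\zeta_x$ to $(x,2)$. A realization of the double gives one of $\mc S$ with the same order: condition on the variables indexed by $E\times\{1\}$.

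It therefore suffices to prove the two theorems below with $\mc S$ replaced by its double. In this section and in Appendices~\ref{app:ach} and~\ref{app:conv}, $(E,\mc I,\mc C)$ denotes the double. What we gain is that $E$ is the disjoint union of two members $E_1,E_2$ of $\mc I$.

\begin{definition}\label{def:pattern}
Let $m=8|E|+2$. Let $\mc D$ be a set of $3(m-|E|)$ \emph{padding servers}, one of which is named $*$, and let $B=E\cup\mc D$. For $\mc U\subseteq B$ put
\[
\|\mc U\|=3|\mc U\cap E|+|\mc U\cap\mc D|,
\]
so that $\|B\|=3m$. The pattern $\mc P(\mc S)$ has the servers $B\cup\{u_1,u_2,v_1,v_2\}$ and the following colluding sets.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $B$, $\{u_1,u_2\}$, $\{v_1,v_2\}$, $\{u_1,v_2\}$, and $\{v_1,u_2\}$.
\item $\mc U\cup\{v_1\}$ and $\mc U\cup\{v_2\}$, for every $\mc U\subseteq B$ with $\|\mc U\|=m$ and $\mc U\cap E\in\mc I$.
\item $\mc U\cup\{v_1\}$, for every $\mc U\subseteq B$ with $\|\mc U\|=m+1$, $\mc U\cap E\in\mc C$, and $*\in\mc U$.
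\end{enumerate}
\end{definition}
We call a set $\mc U\cup\{v_s\}$ of type (b) or (c) a \emph{test}, denote it by $(\mc U,s)$, and write $\bar s=3-s$. As before, $M=|\mc P(\mc S)|$.

The three colluding sets
\begin{align}\label{eq:groups}
\mc G_0=\{u_1,u_2\},\qquad \mc G_1=\{v_1,v_2\},\qquad \mc G_2=B
\end{align}
partition the servers, so $S^*\le3$. Now give weight $1/2$ to each $u_s$ and $v_s$, and weight $\|n\|/(3m)$ to each $n\in B$. Every test receives at most $\frac12+\frac{m+1}{3m}<1$. Hence $S^*=3$ for every $\mc S$.

\begin{theorem}\label{thm:ach}
Suppose that $\mc S$ has a linear realization over $\FF$ of dimension $c$ and defect $\Delta$, and let $K\ge3$. Assume that either
\begin{enumerate}[label=(\roman*)]
\item $\Delta=0$ and $|\FF|>3M$, or
\item $c\ge3K\Delta$ and $|\FF|>KM$.
\end{enumerate}
Then $\mc P(\mc S)$ has a capacity-achieving linear scheme over $\FF$ for $K$ messages of $L=6mc$ symbols.
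\end{theorem}
\begin{proof}[Proof Sketch]
The sets in \eqref{eq:groups} act as the three servers of many correlated copies of the TSC scheme. The servers of $B$ mix their copies linearly, so that a test cannot compare a copy held by $B$ with the same copy held by $v_s$. A test of type (b) is just small enough for generic mixing to achieve this. A test of type (c) has $c$ symbols too many, and the linear relations of its circuit absorb the excess. The full proof is in Appendix~\ref{app:ach}.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that $\mc P(\mc S)$ has a capacity-achieving scheme, not necessarily linear, for $K$ messages that take $w$ values each. Put $\nu=\log w$ if $w$ is a prime power, and $\nu=w^2$ otherwise. If
\begin{align}\label{eq:largeK}
K\ge 60\,M\,\nu\,4^{\nu},
\end{align}
then $\mc S$ has a realization of order $w^{1/(2m)}$.
\end{theorem}
\begin{proof}[Proof Sketch]
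At capacity, each $\mc G_b$ can treat the messages in at most $2^\nu$ different ways. Under \eqref{eq:largeK}, it therefore treats the desired message exactly like many undesired ones. From this we obtain an index $k$ and a query tuple for which every test satisfies
\[
3H(A_{\mc U})\le\lambda/2+I(A_{\mc U};A_{v_{\bar s}},W_k).
\]
For tests of type (b) the mutual information vanishes, which determines all answer lengths in $B$. For tests of type (c) it must then be so large that one answer is a function of the others and of $(A_{v_2},W_k)$. The answers of $E$, conditioned on $(A_{v_2},A_*,W_k)$, form the realization. The full proof is in Appendix~\ref{app:conv}.
\end{proof}

\begin{remark}\label{rem:growth}
If $\mc S$ has no realization, then \eqref{eq:largeK} fails for every capacity-achieving scheme. Thus $\lambda_K^*(\mc P(\mc S))=\Omega(\log\log K)$, and schemes over alphabets of prime power size need $\lambda\ge(\frac12-o(1))\log K$.
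\end{remark}

\begin{remark}
In~\cite{DornadulaPKP26}, colluding sets that have weight zero in an optimal fractional cover are first deleted from the pattern. This preserves the capacity, and lower bounds for the smaller pattern remain valid. It does not preserve the optimal message size. By complementary slackness, it deletes all our tests, after which two bits suffice: run the TSC scheme on $u_1$, $v_1$, and one server of $B$. Our results make no claim about patterns that are already reduced in this way.
\end{remark}

\section{Undecidability and the Growth of the Optimal Message Size}
We now apply Theorems~\ref{thm:ach} and~\ref{thm:conv} to particular circuit systems, and then illustrate the scheme on a small pattern.

\subsection{Boundedness Is Undecidable}
\begin{theorem}\label{thm:undec}
No algorithm decides, given a collusion pattern $\mc P$, whether $\sup_K\lambda_K^*(\mc P)<\infty$. This remains true under the promise that $S^*=3$ and that one of the following holds.
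\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For some $L$, there are capacity-achieving linear schemes over $\FF_2$ with $L$-bit messages for all $K\geq3$.
\item $\lambda_K^*(\mc P)\to\infty$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

The proof uses the next lemma, which adapts the generalized Dowling geometries of~\cite{KuhneY22} and is proved in Appendix~\ref{app:group}.

\begin{lemma}\label{lem:group}
From a finite presentation of a group $G$ and a nonempty reduced word $g$, one can compute a circuit system $\mc S(G,g)$ with the following properties.
\begin{enumerate}[leftmargin=*]
\item If it has a realization of order $d$, then $G$ has an action on $d$ points in which $g$ acts nontrivially.
\item Suppose that permutations of $c$ points are assigned to the generators so that $g$ has no fixed point and each relator moves at most $\Delta$ points. Then $\mc S(G,g)$ has a linear realization of dimension $c$ and defect $\Delta$ over every field with at least four elements.
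\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $\mc P=\mc P(\mc S(G,g))$. Suppose that $g$ is nontrivial in a finite quotient of $G$. The regular action of that quotient satisfies part~2 of Lemma~\ref{lem:group} with $\Delta=0$. Apply Theorem~\ref{thm:ach} over a fixed field of characteristic two with more than $3M$ elements, and write its symbols as bit strings. This gives (i).

If $g$ is trivial in every finite quotient, then $\mc S(G,g)$ has no realization by part~1, and Remark~\ref{rem:growth} gives (ii). An algorithm distinguishing (i) from (ii) would contradict Proposition~\ref{prop:slob}.
\end{proof}

Because of the promise, the problem is undecidable for every class of schemes that includes the binary linear ones, and in particular for the uniformly decomposable schemes of~\cite{TianSC19,DornadulaPKP26}.

\begin{corollary}\label{cor:uncomp}
For every computable function $f:\mathbb N\to\mathbb N$, there is a pattern $\mc P$, on some number $N$ of servers, such that
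\[
f(N)<\sup_K\lambda_K^*(\mc P)<\infty.
\]
\end{corollary}
\begin{proof}
Suppose that this fails for $f$, and let $N$ be the number of servers of $\mc P(\mc S(G,g))$. If $g$ is nontrivial in a finite quotient of $G$, then $\lambda_K^*\le f(N)$ for all $K$. By Theorem~\ref{thm:conv} and Lemma~\ref{lem:group}, $g$ is then nontrivial in an action of $G$ on at most $2^{f(N)}$ points. Searching through these actions would decide the problem in Proposition~\ref{prop:slob}.
\end{proof}

\begin{remark}
There are finitely many patterns on $N$ servers. Hence no computable parameter of $\mc P$, the hitting number of~\cite{DornadulaPKP26} included, approximates $\sup_K\lambda_K^*(\mc P)$ within a computable factor on the patterns for which this supremum is finite.
\end{remark}

\subsection{Intermediate Growth and Dependence on the Alphabet}
Part (ii) of Theorem~\ref{thm:ach} needs only an approximate solution of $\mc S$. A system that has good approximate solutions but no exact one leads to a growth rate between constant and exponential.

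\begin{theorem}\label{thm:inter}
There is an explicit pattern $\mc P$ with $S^*=3$ such that
\[
\lambda_K^*(\mc P)=\Omega(\log\log K)\quad\text{and}\quad \lambda_K^*(\mc P)=O(K\log K).
\]
The upper bound is achieved by binary linear schemes. For binary messages, the lower bound improves to $\Omega(\log K)$.
\end{theorem}
The pattern comes from a Baumslag--Solitar group~\cite{BaumslagS62}, and the proof is in Appendix~\ref{app:inter}. We do not know the exact order of growth.

\begin{corollary}\label{cor:alphabet}
There is a pattern whose capacity is achieved for all $K\geq3$ by ternary messages of one fixed length, while every capacity-achieving scheme with binary messages needs $\Omega(\log K)$ bits.
\end{corollary}
\begin{proof}
Let $\mc S$ be the non-Fano matroid. It is representable over $\FF_3$, so Theorem~\ref{thm:ach}(i) applies over a fixed extension of $\FF_3$. All its realizations have odd order~\cite{Matus99}. If $w$ is a power of two, then \eqref{eq:largeK} must therefore fail.
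\end{proof}

\subsection{An Illustrative Example}
The mixing behind Theorem~\ref{thm:ach} is already useful for $N=7$. Let $B=\{1,2,3\}$. Let $\mc P$ consist of the five sets in Definition~\ref{def:pattern}(a) and the six pairs $\{n,v_s\}$, $n\in B$. Then $S^*=3$. Among any three servers some two collude, so capacity cannot be reached by selecting servers as in~\cite{DornadulaPKP26}.

Run two batches of three copies of the three-server TSC scheme over $\FF_{13}$. The batches use independent keys. Within a batch, the keys are correlated so that each of the three TSC servers sees every message in exactly two of the three copies. The servers $u_s$ and $v_s$ play the first two TSC servers for batch $s$. The six answers of the third TSC server are multiplied by a $6\times6$ Cauchy matrix, and each $n\in B$ returns two of the resulting symbols.

Every $2\times2$ minor of a Cauchy matrix is nonzero. Thus, on each message, the two linear forms requested from $n$ are independent of each other and of those requested from $v_s$. After a random change of basis on each message, they tell $\{n,v_s\}$ nothing beyond what $v_s$ knows. This is the scheme of Appendix~\ref{app:ach} with $m=1$, $c=2$, and only ordinary padding servers in $B$. It achieves capacity with $L=12$ symbols for every $K\ge3$.

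\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
We build on the TSC scheme~\cite{TianSC19} and on the random changes of basis used in~\cite{SunJ18}.

\subsection{The Outer Scheme}
Let $\mc Z=\{z\in\ZZ_3^K:\sum_jz_j=0\}$. Fix $\theta\in\mc Z$ with no zero entry. For each $j$, fix $\theta^{(j)}\in\mc Z$ whose only zero entry is the $j$th. Since $K\ge3$, the nonzero entries can be formed by concatenating blocks $(1,2)$ and $(1,1,1)$.

We use two disjoint sets $\Omega_1,\Omega_2$ of $3mc/2$ \emph{slots} each. Each slot $\rho$ has a label $\omega(\rho)\in\mc Z$. The labels are chosen below so that each $\Omega_s$ is a disjoint union of \emph{triples}, that is, of sets of three slots with labels of the form $\omega,\omega+\theta,\omega+2\theta$.

The client draws keys $z^1,z^2\in\mc Z$ and matrices $T_1,\dots,T_K\in GL_L(\FF)$, all uniform and independent. Name the $L=6mc$ coordinates of $\tilde W_j=T_jW_j$ as $\tilde W_j[\rho,1]$ and $\tilde W_j[\rho,2]$, where $\rho$ ranges over all slots, and put $\tilde W_j[\rho,0]=0$. Let $\mathbf e_k$ be the $k$th unit vector. To retrieve $W_k$, define for $b\in\{0,1,2\}$ and $\rho\in\Omega_s$
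\begin{align}
R_b[\rho]=\sum_{j=1}^K\tilde W_j\big[\rho,\ (z^s+b\,\mathbf e_k+\omega(\rho))_j\big].
\end{align}
The answers are as follows.
\begin{itemize}[leftmargin=*]
\item Server $u_s$ returns $R_0[\rho]$ for $\rho\in\Omega_s$, omitting those that are identically zero.
\item Server $v_s$ returns $R_1[\rho]$ for $\rho\in\Omega_s$.
\item The servers of $B$ return $\Gamma R_2$, with server $n$ returning $c\|n\|$ of its symbols. Here $\Gamma$ is an invertible $3mc\times3mc$ matrix that depends only on $y^1=z^1+2\mathbf e_k$ and $y^2=z^2+2\mathbf e_k$.
\end{itemize}
The query to a server is the list of coefficients of its symbols with respect to $W$, including the zero rows in the case of $u_s$.

The symbols $R_0[\rho],R_1[\rho],R_2[\rho]$ equal one common sum of undesired symbols plus, in a known order, $0$, $\tilde W_k[\rho,1]$, and $\tilde W_k[\rho,2]$. So the client recovers $W_k$. The symbol $R_0[\rho]$ is omitted exactly when $z^s=-\omega(\rho)$, which has probability $3^{1-K}$. The expected download is therefore
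\[
3mc\,(3-3^{1-K})=L\,(1+3^{-1}+\dots+3^{1-K})
\]
symbols, which is the download at capacity. It remains to choose the labels and $\Gamma$ so that the scheme is private.

\subsection{The Matrix $\Gamma$}
Say that message $j$ is \emph{present} in $\rho\in\Omega_s$ if $(y^s+\omega(\rho))_j\ne0$, and let $\Omega_s^j$ be the set of these slots. Every message is present in two slots of every triple, so $|\Omega_s^j|=mc$. A \emph{full symbol} is the sum of $R_2[\rho]$ over one triple of $\Omega_1$ and one triple of $\Omega_2$, both labelled $0,\theta,2\theta$. Each symbol introduced below is given its own slots.

\underline{The servers in $E$.} For $\alpha\in\ZZ_3$, let $\xi_\alpha$ be a vector of $r$ full symbols. For $x\in E$ and $\alpha\in\ZZ_3$, let $\eta_{x,\alpha}$ be a vector of $c$ symbols $R_2[\rho]$, where the slots $\rho$ lie in $\Omega_2$ and have label $\alpha\theta$. Server $x$ returns
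\begin{align}\label{eq:elem}
\psi_x\xi_\alpha+\eta_{x,\alpha},\qquad\alpha\in\ZZ_3.
\end{align}
Message $j$ is absent from the slots of $\eta_{x,\alpha}$ for exactly one value $\alpha=\alpha_j$, which is determined by $y^2$.

\underline{The server $*$.} For each $j\in[K]$, repeat the following $\Delta$ times. Take nine slots in each $\Omega_s$, labelled $\alpha\theta+\alpha'\theta^{(j)}$ for $\alpha,\alpha'\in\ZZ_3$. For each $\gamma\in\ZZ_3$, the server returns the sum of $R_2[\rho]$ over the six of these slots, three in each $\Omega_s$, for which $(y^s+\omega(\rho))_j=\gamma$. Every message other than $j$ is present in two of the three slots on each side. Message $j$ is present in all six if $\gamma\ne0$, and in none if $\gamma=0$. The remaining $c-3K\Delta$ symbols of $*$ are full symbols.

Thus, for each $j$, exactly $\Delta$ symbols of $*$ \emph{omit} $j$, and their positions do not depend on the keys. Every other symbol of $*$ has a slot in $\Omega_1^j$ and a slot in $\Omega_2^j$.

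So far each $\Omega_s$ consists of whole triples and has at most $9r+3c|E|+3c\le3mc/2$ slots. Complete it with triples labelled $0,\theta,2\theta$.

\underline{Relations within a test.} Fix a test $(\mc U,s)$ and a message $j$. Let $\mc N_j$ be the space of those linear combinations of the symbols of $\mc U\cap(E\cup\{*\})$ in which $R_2[\rho]$ has coefficient zero for all $\rho\in\Omega_{\bar s}^j$. Write $a_{x,\alpha}$ for the row vector that multiplies \eqref{eq:elem}. Since the slots are disjoint, a combination lies in $\mc N_j$ if and only if
\begin{enumerate}[leftmargin=*]
\item it uses only those symbols of $*$ that omit $j$;
\item $\sum_xa_{x,\alpha}\psi_x=0$ for each $\alpha$;
\item if $s=1$, then $a_{x,\alpha}=0$ for all $x$ and all $\alpha\ne\alpha_j$.
\end{enumerate}
For a test of type (b), condition 2 forces every $a_{x,\alpha}$ to vanish. This covers all tests with $s=2$. We draw three conclusions.
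\begin{enumerate}[label=\textbf{N\arabic*.},leftmargin=*]
\item $\mc N_j$ depends on the keys only through $y^{\bar s}$.
\item The combinations in $\mc N_j$ also have coefficient zero on $\Omega_s^j$.
\item For a test of type (c), $\dim\mc N_j\ge(c-\Delta)+\Delta=c$.
\end{enumerate}

\underline{The other padding servers.} Treat their rows of $\Gamma$ as variables. For every test $(\mc U,s)$ and every $j$, we require that on the columns $\Omega_{\bar s}^j$ the variable rows belonging to $\mc U$ be linearly independent modulo the other rows belonging to $\mc U$. The number of the former plus the rank of the latter is $c\|\mc U\|-\dim\mc N_j$. This is at most $mc=|\Omega_{\bar s}^j|$, by \textbf{N3} in the case of type (c). So the requirement is ensured by the nonvanishing of one minor, which is a nonzero polynomial of degree at most one in each variable.

The determinant of $\Gamma$ is also such a polynomial, because each row already specified has a slot that no other specified row uses. There are $M-5$ tests, and hence at most $KM$ polynomials. If $\Delta=0$, all labels are multiples of $\theta$, so $\Omega_{\bar s}^j$ takes at most three values and $3M$ polynomials suffice. In either case their product has degree less than $|\FF|$ in each variable, so it is nonzero at some point. Fix one such point for each pair $(y^1,y^2)$.

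\subsection{Privacy}
Fix a colluding set and condition on the keys. Let $C_j$ be the coefficient matrix of all its symbols with respect to $\tilde W_j$. The set observes $(C_jT_j)_{j\in[K]}$. These matrices are independent, and $C_jT_j$ is uniform among the matrices of its size that have the same left kernel as $C_j$. It is therefore enough to show that the law of the tuple of left kernels does not depend on $k$.

For any $b_1,b_2$, the law of
\begin{align}\label{eq:keys}
(z^1+b_1\mathbf e_k,\ z^2+b_2\mathbf e_k)
\end{align}
does not depend on $k$: it is uniform on the pairs of vectors with coordinate sums $b_1$ and $b_2$. The kernels of $B$ are functions of \eqref{eq:keys} with $b_1=b_2=2$. The two servers of any other set of type (a) use disjoint slots, so the kernels are functions of \eqref{eq:keys} with suitable $b_1,b_2\in\{0,1\}$.

Finally, consider a test $(\mc U,s)$ and a combination of its symbols in which $\tilde W_j$ cancels. Server $v_s$ does not use $\Omega_{\bar s}$, so the part coming from $\mc U$ has coefficient zero on $\Omega_{\bar s}^j$. By the choice of the variable rows, this part lies in $\mc N_j$. By \textbf{N2}, no member of $\mc N_j$ involves $\tilde W_j$. Hence the left kernel is the direct sum of $\mc N_j$ and the left kernel of $v_s$ alone. By \textbf{N1}, it is a function of \eqref{eq:keys} with $b_s=1$ and $b_{\bar s}=2$. This completes the proof.

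\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Fix a capacity-achieving scheme for $\mc P(\mc S)$. Entropies and probabilities written $H$, $I$, $\Pr$, and $\EE$ refer to a fixed query tuple $q$. For a set $\mc U$ of servers and $J\subseteq[K]$, let
\[
h_{\mc U}(J)=H(A_{\mc U}\mid W_{J^c}),
\]
which depends only on $q_{\mc U}$. We abbreviate $h_{\mc G_b}$ to $h_b$, and write $h$ for the set of all servers.

We repeatedly use the following consequence of privacy. If the queries $q_{\mc T}$ to a colluding set occur for one desired index, then they occur for every desired index. So a statement about $q_{\mc T}$ alone may be proved using whichever index is convenient.

\subsection{Structure at Capacity}
As in~\cite{TianSC19,DornadulaPKP26}, we begin with the conditions for equality in the converse of~\cite{SunJ17}.

\begin{lemma}\label{lem:eq}
If $\PP_k(q)>0$, the following hold.
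\begin{enumerate}[label=\textbf{E\arabic*.},leftmargin=*]
\item The answers $A_n$ are independent, and $A_n$ is uniform on $\mc Y^{\ell_n(q_n)}$.
\item If $k\in J$, then $A_{\mc G_0},A_{\mc G_1},A_{\mc G_2}$ are independent given $W_{J^c}$.
\item For each $b$, $A$ is a function of $(A_{\mc G_b},W_k)$.
\item For every $J$, the answers $A_{v_1}$ and $A_{v_2}$ are independent given $W_{J^c}$. So are $A_{\mc U}$ and $A_{v_s}$, for every test $(\mc U,s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By privacy, $\bar h(J)=\sum_b\EE_kh_b(J)$ does not depend on $k$. For $k\in J$, correctness gives
\begin{align}\label{eq:chain}
\bar h(J)\ge\EE_kh(J)=\lambda+\EE_kh(J\setminus k)\ge\lambda+\tfrac13\bar h(J\setminus k).
\end{align}
Removing the indices one at a time, in any order, yields
\[
D\ge\bar h([K])\ge\lambda(1+3^{-1}+\dots+3^{1-K}).
\]
At capacity the two ends are equal. So $D=\bar h([K])$, and \eqref{eq:chain} is tight for all $k\in J$. The first inequality of \eqref{eq:chain} gives \textbf{E2}, and together with $D=\bar h([K])$ it gives \textbf{E1}. The second, with $J=[K]$, gives \textbf{E3}.

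The same argument proves \textbf{E2} for the partition $\{u_1,v_2\}$, $\{v_1,u_2\}$, $B$. Each claim in \textbf{E4} is trivial for $J=\emptyset$ and concerns a single colluding set, so we may assume that the desired index lies in $J$. The claim then follows from \textbf{E2} for one of the two partitions.
\end{proof}

If $\PP_k(q)>0$ and $k\notin J$, then \textbf{E2} and \textbf{E3} give, for each $b'$,
\begin{align}\label{eq:rec}
\sum_bh_b(J\cup k)=\lambda+h(J),\qquad h(J)=h_{b'}(J).
\end{align}
Taking $J=[K]\setminus k$, we find that for each $b'$,
\begin{align}\label{eq:two}
\sum_{b\ne b'}H(A_{\mc G_b})\le\lambda.
\end{align}

\begin{lemma}\label{lem:cells}
For each $b$ and each possible $q_{\mc G_b}$, there are at most $\nu$ nonempty sets $X\subseteq[K]$, called \emph{cells}, with weights $\kappa_b(X)>0$, such that
\begin{align}\label{eq:cells}
h_b(J)=\sum_{X:\,X\cap J\ne\emptyset}\kappa_b(X)\qquad\text{for all }J\subseteq[K].
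\end{align}
\end{lemma}
\begin{proof}
All inductions in this proof run over all $b$ and all possible queries at once. For a library $\mathbf w$, let
\[
p_b(J)=\Pr[A_{\mc G_b}=A_{\mc G_b}(\mathbf w)\mid W_{J^c}=\mathbf w_{J^c}],
\]
and define $p(J)$ in the same way for $A$. We claim that $p_b(J)$ does not depend on $\mathbf w$. For $J=[K]$ this is \textbf{E1}. Otherwise choose a desired index $k\notin J$. By \textbf{E3}, correctness, and \textbf{E2}, in this order,
\[
p_b(J)=p(J)=w\,p(J\cup k)=w\prod_{b'}p_{b'}(J\cup k).
\]
The claim follows by downward induction on $|J|$. Thus $A_{\mc G_b}$ is conditionally uniform on a set of fixed size, and $2^{h_b(J)}$ is an integer. By \eqref{eq:two} it is at most $w$.

Distinct values of $h_b$ therefore differ by at least $\delta=1/w$. If $w$ is a power of a prime, then \eqref{eq:rec} and upward induction on $|J|$ show that every $2^{h_b(J)}$ is a power of that prime, and we take $\delta=1$ instead.

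By M\"obius inversion, there are unique real numbers $\kappa_b(X)$, indexed by all nonempty $X\subseteq[K]$, that satisfy \eqref{eq:cells}. For a singleton,
\[
\kappa_b(\{k\})=h_b([K])-h_b([K]\setminus k)\in\{0\}\cup[\delta,\infty).
\]
Now let $k$ be the desired index, and let $X\not\ni k$ be nonempty. Substitute \eqref{eq:cells} into \eqref{eq:rec}, regard both sides as functions of $J\subseteq[K]\setminus k$, and compare the coefficients of the indicator of $X\cap J\neq\emptyset$. This gives $\sum_{b'}\kappa_{b'}(X)=\kappa_b(X)+\kappa_b(X\cup k)$, that is,
\[
\kappa_b(X\cup k)=\sum_{b'\ne b}\kappa_{b'}(X).
\]
By induction on $|X|$, every weight lies in $\{0\}\cup[\delta,\infty)$. The weights sum to $h_b([K])\le\lambda$, so at most $\lambda/\delta\le\nu$ of them are nonzero.
\end{proof}

For $\mc U\subseteq\mc G_b$, call $i,j\in[K]$ \emph{$\mc U$-twins} if, for every library $\mathbf w$, the law of $A_{\mc U}$ given $W_{-i}=\mathbf w_{-i}$ equals its law given $W_{-j}=\mathbf w_{-j}$. This is an equivalence relation determined by $q_{\mc U}$, and we call its classes \emph{$\mc U$-classes}. The conditional law shared by a class $J$ depends on no $\mathbf w_j$ with $j\in J$, so it is a function of $\mathbf w_{J^c}$.

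If $i$ and $j$ lie in the same cells, then $h_b(i)=h_b(\{i,j\})=h_b(j)$. Both conditional laws then equal the law given $W_{\{i,j\}^c}$, so $i$ and $j$ are $\mc U$-twins. Hence there are at most $2^\nu$ $\mc U$-classes.

Call $j\in J$ \emph{$b$-pivotal in $J$} if $h_b(J\setminus j)<h_b(J)$. This means that some cell meets $J$ exactly in $j$. So at most $\nu$ indices are $b$-pivotal in any $J$.

\subsection{Choosing a Query Tuple}
Let $(\mc U,s)$ be a test, let $j\in[K]$, and let $J$ be the $\mc U$-class of $j$. We call $j$ \emph{good} for the test if
\begin{align}\label{eq:good}
h_{v_s}(J\setminus j)=H(A_{v_s}),
\end{align}
that is, if $A_{v_s}$ is independent of $W_{(J\setminus j)^c}$. An index is \emph{good} if it is good for every test.

\begin{lemma}\label{lem:typ}
Under \eqref{eq:largeK}, there are $k$ and $q$ with $\PP_k(q)>0$ such that $k$ is good and, for each $b\in\{0,1,2\}$, $k$ is not $b$-pivotal in $[K]$ and has a good $\mc G_b$-twin $j_b\ne k$.
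\end{lemma}
\begin{proof}
If \eqref{eq:good} fails, then $h_{v_s}(J\setminus j)<h_{v_s}(J)$ or $h_{v_s}(J)<H(A_{v_s})$. By \textbf{E4} we have $h_1=h_{v_1}+h_{v_2}$, so in the first case $j$ is $1$-pivotal in its $\mc U$-class. At most $\nu2^\nu$ indices are of this kind.

Let $\mc B_j$ be the event that the second case occurs, and let $\mc B_j'$ be the event that $j$ is $2$-pivotal in its $\mc U$-class. Suppose that $j$ is the desired index and $\mc B'_j$ fails. Then \eqref{eq:rec} gives $h_0(J)+h_1(J)=\lambda$. By \eqref{eq:two}, $A_{\mc G_1}$ is independent of $W_{J^c}$, so $\mc B_j$ fails. Now $\mc B_j$ is determined by the queries to the test, and $\mc B_j'$ by the queries to $B$. By privacy, for every $k$,
\[
\PP_k(\mc B_j)=\PP_j(\mc B_j)\le\PP_j(\mc B_j')=\PP_k(\mc B_j').
\]
The right side sums over $j$ to at most $\nu2^\nu$. Adding over all tests, the expected number of indices that are not good is at most $\beta=2M\nu2^\nu$ under every $\PP_k$.

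Draw $k$ uniformly from $[K]$, and then $q$ from $\PP_k$. By Markov's inequality, more than $4\beta$ indices fail to be good with probability at most $1/4$. By privacy, $k$ is independent of the queries to any one colluding set. Applying this to each test and to each $\mc G_b$ separately, we find that
\begin{itemize}[leftmargin=*]
\item $k$ is not good with probability at most $\beta/K$;
\item $k$ is $b$-pivotal in $[K]$ for some $b$ with probability at most $3\nu/K$;
\item the $\mc G_b$-class of $k$ has at most $4\beta+1$ elements for some $b$ with probability at most $3\cdot2^\nu(4\beta+1)/K$.
\end{itemize}
These three bounds add up to at most $15\cdot2^\nu\beta/K\le1/2$. So some pair $(k,q)$ avoids all four events, and it has the required properties.
\end{proof}

Fix $k,q,j_0,j_1,j_2$ as in Lemma~\ref{lem:typ}. Since $k$ is not pivotal, \eqref{eq:rec} with $J=[K]\setminus k$ shows that the three entropies $H(A_{\mc G_b})$ are equal, and that
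\begin{align}\label{eq:B}
H(A_B)=\lambda/2,\qquad I(A_B;W_k)=0.
\end{align}
Put $\lambda_s=\sum_bh_{v_s}(j_b)$. By \textbf{E4}, \eqref{eq:rec}, and the twin property,
\begin{align}\label{eq:split}
\lambda_1+\lambda_2=\sum_bh_1(j_b)=\sum_bh_b(j_b)=\sum_bh_b(k)=\lambda.
\end{align}

\subsection{The Main Inequality}
\begin{lemma}\label{lem:key}
For every test $(\mc U,s)$,
\begin{align}\label{eq:key}
3H(A_{\mc U})\le\lambda_{\bar s}+I(A_{\mc U};A_{v_{\bar s}},W_k).
\end{align}
\end{lemma}
\begin{proof}
Write $Z=A_{\mc U}$, $X=A_{v_s}$, and $Y=(A_{v_{\bar s}},W_k)$. Let $p(z)=\Pr[Z=z]$, $p(z|y)=\Pr[Z=z\mid Y=y]$, and
\[
\pi_b(z|\mathbf w)=\Pr[Z=z\mid W_{-j_b}=\mathbf w_{-j_b}].
\]

\underline{Step 1.} We show that for every $z$,
\begin{align}\label{eq:prod}
\EE\prod_b\pi_b(z|W)=p(z)^3.
\end{align}
Fix $\mathbf w_k$. By \textbf{E3} there are functions $f_b$, which depend on $\mathbf w_k$, such that $Z=f_b(A_{\mc G_b})$ whenever $W_k=\mathbf w_k$. Extend them arbitrarily to all values of $A_{\mc G_b}$. Since $j_b\ne k$, and since $j_b$ is a $\mc G_b$-twin of $k$,
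\begin{align*}
\pi_b(z|\mathbf w)&=\Pr[f_b(A_{\mc G_b})=z\mid W_{-j_b}=\mathbf w_{-j_b}]\\
&=\Pr[f_b(A_{\mc G_b})=z\mid W_{-k}=\mathbf w_{-k}].
\end{align*}
Averaging over $\mathbf w_{-k}$ and using \eqref{eq:B}, we get
\[
\Pr[f_b(A_{\mc G_b})=z]=\Pr[Z=z\mid W_k=\mathbf w_k]=p(z).
\]
By \textbf{E2} with $J=\{k\}$, the product $\prod_b\pi_b(z|\mathbf w)$ is the probability, given $W_{-k}=\mathbf w_{-k}$, that $f_b(A_{\mc G_b})=z$ for all three $b$. By \textbf{E1}, its average over $\mathbf w_{-k}$ is $p(z)^3$. This proves \eqref{eq:prod}.

\underline{Step 2.} Let $J_b$ be the $\mc U$-class of $j_b$, with $k$ removed if it belongs to it. Then $\pi_b(z|W)$ is a function of $W_{J_b^c}$. Moreover, $X$ is independent of $W_{J_b^c}$. This follows from \eqref{eq:good} for $k$ if $k$ belongs to the class, and from \eqref{eq:good} for $j_b$ otherwise. By \textbf{E4}, and because $k\notin J_b$, $X$ is independent of the pair $(Y,W_{J_b^c})$.

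By \textbf{E3} we can write $Z=f(X,Y)$. Let $\tilde X$ have the law of $X$ and be independent of $W$, and put $\tilde Z=f(\tilde X,Y)$. For each $b$, the triples $(\tilde Z,Y,W_{J_b^c})$ and $(Z,Y,W_{J_b^c})$ have the same law. Given $W$, the variable $\tilde Z$ has the law $p(\cdot|Y)$. By Jensen's inequality and \eqref{eq:prod},
\begin{align}
&\sum_bI(Z;W_{-j_b})-I(Z;Y)
=\EE\log\frac{\prod_b\pi_b(\tilde Z|W)}{p(\tilde Z)^2\,p(\tilde Z|Y)}\nonumber\\
&\qquad\le\log\sum_{z:\,p(z)>0}\frac{\EE\prod_b\pi_b(z|W)}{p(z)^2}=0.\label{eq:jensen}
\end{align}

\underline{Step 3.} For $j\ne k$, \textbf{E4} and \eqref{eq:rec} give
\[
h_{\mc U}(j)+h_{v_s}(j)\le h(j)=h_{v_1}(j)+h_{v_2}(j).
\]
Hence $I(Z;W_{-j_b})\ge H(Z)-h_{v_{\bar s}}(j_b)$. Substituting this into \eqref{eq:jensen} proves \eqref{eq:key}.
\end{proof}

\subsection{Extracting the Realization}
Put $\mu=\lambda/(6m)$, so that $H(A_B)=3m\mu$ by \eqref{eq:B}. We first show that
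\begin{align}\label{eq:lengths}
H(A_{\mc U})=\mu\|\mc U\|\qquad\text{for all }\mc U\subseteq B.
\end{align}
By \textbf{E1}, the left side is additive over servers.

Let $\mc U$ be as in Definition~\ref{def:pattern}(b). By \eqref{eq:B} and \textbf{E4} with $J=[K]\setminus k$,
\begin{align}\label{eq:indep}
I(A_{\mc U};A_{v_s},W_k)=0,\qquad s=1,2.
\end{align}
Then \eqref{eq:key} and \eqref{eq:split} give $H(A_{\mc U})\le\frac13\min(\lambda_1,\lambda_2)\le m\mu$.

Take any $m$ padding servers. The remaining ones complete $E_1$ and $E_2$ to two further sets of weight $m$. This partitions $B$ into three sets as in Definition~\ref{def:pattern}(b), so the bound is tight for each of them. Hence $\lambda_1=\lambda_2=3m\mu$, and any $m$ padding servers have entropy $m\mu$. As $|\mc D|>m$, each padding server has entropy $\mu$. Applying the bound to a set that meets $E$ in a single element $x$ gives $H(A_x)\le3\mu$, and the total $H(A_B)=3m\mu$ forces equality. This proves \eqref{eq:lengths}.

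Now let $Y=(A_{v_2},W_k)$. By \eqref{eq:indep},
\begin{align}\label{eq:indep2}
I(A_{\mc U};Y)=0\quad\text{if }\mc U\cap E\in\mc I\text{ and }\|\mc U\|\le m.
\end{align}
Fix $x\in C\in\mc C$. For $*\in\mc V\subseteq\mc D$, define
\[
\iota(\mc V)=I(A_{C\cup\mc V};Y)=\mu\|C\cup\mc V\|-H(A_{C\cup\mc V}\mid Y).
\]
This function is supermodular. If $\|C\cup\mc V\|\le m+3$, then \eqref{eq:indep2} applies to $(C\setminus x)\cup\mc V$, so
\begin{align}\label{eq:iota}
\iota(\mc V)=I(A_x;Y\mid A_{(C\setminus x)\cup\mc V})\le H(A_x)=3\mu.
\end{align}
If $\|C\cup\mc V\|=m+1$, then $(C\cup\mc V,1)$ is a test, and \eqref{eq:key} gives $\iota(\mc V)\ge3(m+1)\mu-3m\mu=3\mu$.

We extend this lower bound to all smaller $\mc V\ni*$ by downward induction. If $\|C\cup\mc V\|\le m$, choose distinct $n,n'\in\mc D\setminus\mc V$. By supermodularity, the induction hypothesis, and \eqref{eq:iota},
\[
\iota(\mc V)\ge\iota(\mc V\cup n)+\iota(\mc V\cup n')-\iota(\mc V\cup\{n,n'\})\ge3\mu.
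\]
So \eqref{eq:iota} is tight for $\mc V=\{*\}$, which means that $A_x$ is a function of $(A_{C\setminus x},A_*,Y)$.

Condition on any value of $(A_*,Y)$ of positive probability. For $I\in\mc I$, \textbf{E1} and \eqref{eq:indep2} show that $A_I$ is independent of $(A_*,Y)$. So the answers $A_x$, $x\in I$, remain independent, each uniform on $2^{3\mu}=w^{1/(2m)}$ values. We have just seen that the circuit constraints hold. Hence $(A_x)_{x\in E}$ is a realization of that order, and the proof is complete.

\section{Proof of Lemma~\ref{lem:group}}\label{app:group}
Let $\Phi$ be the free group on the generators of $G$ and one new letter $t$. Put $\hat g=tgt^{-1}g^{-1}\ne1$. Let $\Sigma\subseteq\Phi$ consist of $1$, the letters, all prefixes of the relators and of $\hat g$, and the inverses of these elements. Call $(f_0,f_1,f_2)\in\Sigma^3$ a \emph{triangle} if $f_0f_1f_2=1$ in $\Phi$, or if $f_0$ is a relator and $f_1=f_2=1$.

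The ground set of $\mc S(G,g)$ consists of elements $e_i$ and $f^{(i)}$, for $i\in\ZZ_3$ and $f\in\Sigma$. The circuits are all sets $\{e_i,e_{i+1},f^{(i)}\}$, together with the sets $\{f_0^{(0)},f_1^{(1)},f_2^{(2)}\}$ for all triangles. The family $\mc I$ consists of the proper subsets of circuits and all subsets of $\{e_0,e_1,e_2\}$ and of $\{1^{(0)},\hat g^{(0)}\}$.

\underline{Part 1.} Take a realization of order $d$, and identify each element with its random variable. Fix an outcome of positive probability, and let $\mc E_f^i$ be the event that $f^{(i)}$ has the value it takes at this outcome. Any two of $e_i,e_{i+1},f^{(i)}$ are independent and determine the third. So there is a bijection $\sigma_f^i$ from the values of $e_{i+1}$ to those of $e_i$ such that
\[
\mc E_f^i=\{e_i=\sigma_f^i(e_{i+1})\}.
\]
For a triangle, $\mc E_{f_1}^1$ and $\mc E_{f_2}^2$ together imply $\mc E_{f_0}^0$. Every value of $(e_0,e_1,e_2)$ has positive probability, so
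\begin{align}\label{eq:tri}
\sigma_{f_0}^0\sigma_{f_1}^1\sigma_{f_2}^2=\mathrm{id}.
\end{align}
Using the triangle $(1,1,1)$, identify the three alphabets so that every $\sigma_1^i$ is the identity. The triangles $(f,f^{-1},1)$, $(f,1,f^{-1})$, and $(1,f,f^{-1})$ then show that $\sigma_f^i=\sigma_f$ does not depend on $i$, and that $\sigma_{f^{-1}}=\sigma_f^{-1}$. By \eqref{eq:tri}, $\sigma_f\sigma_{f'}=\sigma_{ff'}$ whenever $f,f',ff'\in\Sigma$.

Let $\Phi$ act on the $d$ values through the permutations assigned to the letters. By induction on prefixes, this action agrees with $\sigma$ on the relators and on $\hat g$. The relators act trivially by \eqref{eq:tri}, so we obtain an action of $G$. If $g$ acted trivially, then so would $\hat g$. The events $\mc E_1^0$ and $\mc E_{\hat g}^0$ would then coincide, although they are independent and have probability $1/d<1$.

\underline{Part 2.} Define a representation $\tau:\Phi\to GL_c(\FF)$ as follows. Send the generators of $G$ to their permutation matrices. Color the cycles of $g$ properly with three nonzero elements of $\FF$, which is possible since $g$ has no fixed point, and let $\tau(t)$ be the diagonal matrix of colors. Then $\tau(\hat g)$ is diagonal, and its entries are ratios of different colors. Hence $\tau(\hat g)-\mathrm{Id}$ is invertible.

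Let $e_0,e_1,e_2$ be the three projections $(\FF^c)^3\to\FF^c$, and put
\[
f^{(i)}=e_i-\tau(f)e_{i+1}.
\]
Every set in $\mc I$ has full rank, because all $\tau(f)$ and $\tau(\hat g)-\mathrm{Id}$ are invertible. The circuits $\{e_i,e_{i+1},f^{(i)}\}$ have rank $2c$. For a triangle, the common kernel of the three maps is isomorphic to the fixed space of $\tau(f_0f_1f_2)$, which has dimension at least $c-\Delta$. So the rank is at most $2c+\Delta$, as required.

\section{Proof of Theorem~\ref{thm:inter}}\label{app:inter}
We take $\mc P=\mc P(\mc S(G,g))$, where
\[
G=\langle\mathsf a,\mathsf b,\mathsf s\mid\mathsf b^2\mathsf a^{-3},\ \mathsf{sas}^{-1}\mathsf b^{-1}\rangle,\qquad g=\mathsf{aba}^{-1}\mathsf b^{-1}.
\]

\underline{Lower bound.} We recall the classical argument that $g$ is trivial in every finite quotient of $G$. In such a quotient, $\mathsf a$ and $\mathsf b$ are conjugate and so have the same order $n$. Comparing the orders of $\mathsf b^2$ and $\mathsf a^3$ gives $\gcd(n,2)=\gcd(n,3)$, so $n$ is odd. Then $\mathsf b$ is a power of $\mathsf b^2=\mathsf a^3$, and it commutes with $\mathsf a$. By Lemma~\ref{lem:group}, $\mc S(G,g)$ has no realization, and Remark~\ref{rem:growth} gives both lower bounds.

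\underline{Upper bound.} On the set $\{0,1\}\times\{0,1,2\}\times\ZZ_{3K}$, which has $c=18K$ points, define
\begin{align*}
\mathsf a(e,p,i)&=(e,\ (p+1)\bmod3,\ i+\mathbf 1[p=0]),\\
\mathsf b(0,p,i)&=(1,p,i+p),\\
\mathsf b(1,p,i)&=(0,p,i+1-p).
\end{align*}
Both $\mathsf a^3$ and $\mathsf b^2$ add $1$ to $i$, so the first relator acts trivially. At every point, the third coordinates of the images under $\mathsf{ab}$ and $\mathsf{ba}$ differ by $\pm1$ or $\pm2$. So $g$ has no fixed point.

The permutation $\mathsf a$ has two cycles, and $\mathsf b$ has three. Changing them at two and three points, respectively, turns each into a single cycle of length $c$. Let $\mathsf s$ conjugate the first of these long cycles to the second. Then $\mathsf{sas}^{-1}$ and $\mathsf b$ differ in at most five points, so the second relator moves at most five points.

By Lemma~\ref{lem:group}, $\mc S(G,g)$ has a linear realization of dimension $c=18K$ and defect $\Delta=5$ over the smallest field of characteristic two with more than $KM$ elements. Since $c\ge3K\Delta$, Theorem~\ref{thm:ach}(ii) gives a capacity-achieving scheme, linear over $\FF_2$, with message size at most $108\,mK\log(2KM)$. The numbers $m$ and $M$ do not depend on $K$, so this is $O(K\log K)$.

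\end{document}
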